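# Generic Injectivity of Convolutional Persistence via Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomon and Bendich derive the generic injectivity of convolutional persistence from the inverse theory of the Persistent Homology Transform, and hence from Euler calculus. We give short, direct proofs. For images, each patch is a strict local minimum for some filter, so it causes a jump in an Euler curve, and the patches found in this way fit together in only one manner. This argument needs no embedding, inversion formula or lower bound on the stride. For labeled complexes, injectivity follows by exchanging two finite sums. We also correct the image theorem: the transform is injective on an open dense set of images exactly when the filter windows cover the image and neighboring windows overlap.

## 1 Overview

One persistence diagram says little about the function that produced it. *Convolutional persistence* (Solomon and Bendich, 2022) records a diagram for every convolution of the data with a filter, and its central result is that this family generically determines the data. The original proof has three ingredients:

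- (Embedding) If the stride is large, the patches of a generic image are the vertices of an embedded complex.
- (Interpolation) Piecewise-linear Morse theory replaces the discrete filtrations of this complex by the sublevel sets of height functions.
- (Inversion) The Euler characteristics of these sublevel sets determine the shape. This rests on Schapira's inversion formula, and so on the Euler integral of constructible functions and its Fubini theorem.

Our aim is to do without all three. A vertex of a $d$-dimensional grid has at most $2d$ neighbors, while a filter with all sides of length at least two has at least $2^d\ge 2d$ coefficients. We can therefore choose a filter that puts any given vertex below all of its neighbors. The vertex then enters the filtration alone, and the Euler characteristic registers it.

### 1.1 Results

The main result of Solomon and Bendich consists of their Theorem 8, on embedded complexes, and their Theorem 10, on images. The first is Theorem 1 below.

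The second asserts that, if the stride satisfies $\prod_i k_i\ge 2^{m+1}-1$, then generically two images with the same transform are equal. Here "generically" means on an open dense set of parameters, which can be read in two ways.

- If the parameter is the *pair* of images, the assertion holds with no hypothesis (Proposition 4(a)).
- The stronger reading is that the transform is injective on an open dense set of *images*. This is false in general, even under the stride hypothesis (Proposition 5). Theorem 3 proves it in every case in which it is true, without the stride hypothesis, and with only one of the two images required to be generic.

When the stronger reading fails, the hypotheses of the original proof still determine the array of patches up to a symmetry of the grid (Proposition 4(b)).

### 1.2 Organization

Section 2 fixes notation and lists the textbook facts we use. Section 3 recalls convolutional persistence and discusses prior work. Section 4 contains the proofs; Lemma 2 and Theorem 3, which treat images, can be read without the rest of that section. Section 5 gives counterexamples, and Section 6 concludes.

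## 2 Background

### 2.1 Labeled Complexes and Their Transforms

A *complex* $K$ is a finite simplicial or cubical complex. We write $K^0$ for its vertex set and $\sigma^0$ for the vertex set of a cell $\sigma$, which determines the cell. A *labeling* is a map $F:K^0\to\mathbb R^N$, where $N\geq 1$.

**Definition 1.** A direction $w\in\mathbb S^{N-1}$ defines the *lower-\* filtration* of $(K,F)$, in which $\sigma$ enters at time $\max_{v\in\sigma^0}w\cdot F(v)$. The *Persistent Homology Transform* (PHT) sends $w$ to the persistence diagrams of this filtration in all degrees. The *Euler Characteristic Transform* (ECT) sends $w$ to the Euler curve

$$E(w,t)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\,\mathbf 1\big[\,w\cdot F(v)\le t\text{ for all }v\in\sigma^0\,\big].\tag{1}$$

The jump of this curve at $t$ is the signed count of the cells entering at time $t$. In particular, jumps occur only at the heights $w\cdot F(v)$ of vertices.

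**Definition 2.** A labeling is in *general position* if the labels of any $N+1$ or fewer distinct vertices are affinely independent. Such a labeling is injective.

### 2.2 Standard Facts

We write $C^\circ$ for the relative interior of a convex polytope $C$. Beyond linear algebra, we use two facts.

- (Euler–Poincaré) The alternating count $\chi$ of the cells of a finite cell complex equals the alternating sum of its Betti numbers (Hatcher, 2002). So $\chi=1$ for a contractible complex, and $\chi=1-(-1)^j$ for the unit sphere of $\mathbb R^j$, $j\ge0$.
- (Separation) If $p\notin C^\circ$, some unit vector $u$ satisfies $u\cdot(x-p)\le0$ for all $x\in C$, with strict inequality for at least one $x$ (Rockafellar, 1970, §11).

Persistence diagrams determine Betti numbers, so the PHT determines the ECT. It therefore suffices to prove each injectivity statement for Euler curves.

## 3 Convolutional Persistence

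### 3.1 Image Convolutional Persistence

Fix rectangles $P,B\subset\mathbb Z^d$, a stride $k\in\mathbb Z_{>0}^d$ and an integer $m\ge0$. Put $N=|B|$, and let $\odot$ denote the componentwise product. The *windows* are the translates $W_r=B+k\odot r$ that lie in $P$. Their indices $r$ form a rectangle $R$, assumed nonempty. Two points of $R$ are *neighbors* if they differ by a standard basis vector. We write $K_R^m$ for the $m$-skeleton of the cubical grid on $R$.

**Definition 3.** The *patch labeling* of an image $f:P\to\mathbb R$ is

$$F:R\to\mathbb R^N,\qquad F(r)=\big(f(b+k\odot r)\big)_{b\in B}.$$

Convolution with a filter $g\in\mathbb R^B=\mathbb R^N$ is given by $(f*g)(r)=g\cdot F(r)$. The transforms $CPT(f)$ and $CECT(f)$ are the PHT and ECT of $(K_R^m,F)$. The patch labeling of a second image $f'$ is written $F'$.

**Definition 4.** The windows *cover* if their union is $P$. They *overlap* if $W_r\cap W_s\neq\emptyset$ for all neighbors $r,s$.

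Call a coordinate axis *active* if $R$ has at least two points along it. The windows overlap exactly when $B$ has more than $k_i$ points along each active axis $i$.

*Remark 1.* An $n$-channel image is a scalar image on $P\times\{1,\dots,n\}$, with filters on $B\times\{1,\dots,n\}$. The added axis is inactive, so our results apply to such images with $N=n|B|$.

### 3.2 Simplicial Convolutional Persistence

Let $K$ be a simplicial complex with $n$ vertices, $X$ an $n\times N$ matrix of vertex features, and $A$ an $n\times n$ matrix, such as an adjacency matrix. The CPT and CECT of these data are the PHT and ECT of $K$ labeled by the rows of $AX$.

### 3.3 Prior Work

Turner et al. (2014) introduced the PHT and ECT and proved injectivity in dimensions two and three. Ghrist et al. (2018) and Curry et al. (2022) obtained all dimensions from the inversion formula of Schapira (1995). Theirs is the shortest proof known to us, and it is the one on which Solomon and Bendich rely.

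Our Lemma 1 is a finite counterpart of that proof, and takes from it the contrast between a sphere and a contractible set of directions. We apply this contrast to whole cells instead of points, which removes Euler integration, the Morse-theoretic step and the need for an embedding. The lemma does not reach the general constructible sets treated in those papers. Related uses of the Euler characteristic are classical in convexity, for polarity (Lawrence, 1988) and for support functions (Pukhlikov and Khovanskii, 1993).

The proof for images combines two known ideas. Detecting a vertex by a jump in the Euler characteristic goes back to the index of Banchoff (1967), and is used for reconstruction by Fasy et al. (2018) and Curry et al. (2022). Reassembling a labeled lattice from its patches by uniqueness of overlaps appears in the shotgun assembly of Mossel and Ross (2019). What we add is that overlap itself makes the filter large enough to detect every patch. The determinant argument in Lemma 2 is the standard leading-term argument for Hankel-type matrices.

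Proposition 2 is closest to Fasy et al. (2019), who reconstruct simplicial complexes in general position from verbose descriptors, which retain features of zero persistence. Grid symmetries also produce indistinguishable images for persistence under heat diffusion (Pineda Montoya et al., 2026).

## 4 Theoretical Results

### 4.1 Inverse Theory

For a cell $\sigma$ of a labeled complex $(K,F)$, let $C_\sigma$ be the convex hull of $F(\sigma^0)$. Define a function on $\mathbb R^N$ by

$$\Phi_{K,F}=\sum_{\sigma\in K}(-1)^{\dim\sigma-\dim C_\sigma}\,\mathbf 1_{C_\sigma^\circ}.$$

**Lemma 1.** *If $(K,F)$ and $(L,G)$ have the same ECT, then $\Phi_{K,F}=\Phi_{L,G}$.*

*Proof.* Fix $p\in\mathbb R^N$. Cut $\mathbb S^{N-1}$ by the coordinate hyperplanes and by the hyperplanes $(x-p)^\perp$, where $x\ne p$ runs over the labels of both complexes. This makes the sphere a finite complex of spherical polytopes, in which each set

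$$D_\sigma=\{w\in\mathbb S^{N-1}: w\cdot(x-p)\le0\text{ for all }x\in C_\sigma\}$$

is a subcomplex.

If $p\in C_\sigma^\circ$, then $D_\sigma$ is the unit sphere of $(C_\sigma-p)^\perp$, so $\chi(D_\sigma)=1-(-1)^{N-\dim C_\sigma}$. Otherwise, separation gives $u\in D_\sigma$ with $-u\notin D_\sigma$. Normalizing $(1-s)w+su$, for $0\le s\le1$, then contracts $D_\sigma$ to $u$, so $\chi(D_\sigma)=1$.

Choose a direction $w_c$ in each open cell $c$ of the sphere. Substituting (1) and exchanging the sums gives

$$\sum_c(-1)^{\dim c}E(w_c,w_c\cdot p)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\chi(D_\sigma)=\chi(K)-(-1)^N\Phi_{K,F}(p).$$

The same identity holds for $(L,G)$, with the same left side. Finally, $\chi(K)=\chi(L)$, since this is the value of $E(w,t)$ for large $t$. ∎

A *linear interpolation* of $F$ is an extension $F^\triangle$ to the geometric realization of $K$ that is affine on each cell. It always exists for a simplicial complex. A cubical complex whose labels have no such extension must be triangulated before both filtering and interpolating, or else handled by Proposition 2. Example 2 shows that this caution is necessary.

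**Theorem 1.** *Let $(K,F)$ and $(L,G)$ be labeled complexes with injective linear interpolations into $\mathbb R^N$. If their PHTs or their ECTs agree, then $F^\triangle$ and $G^\triangle$ have the same image. Consequently $F^\triangle=G^\triangle\circ h$ for a homeomorphism $h$ between the geometric realizations.*

*Proof.* By injectivity, $\dim C_\sigma=\dim\sigma$, and the sets $C_\sigma^\circ$ partition the image of $F^\triangle$. So $\Phi_{K,F}$ is the indicator function of that image, and likewise for $(L,G)$. Apply Lemma 1 and take $h=(G^\triangle)^{-1}\circ F^\triangle$. ∎

In general position we recover the cells themselves, whether or not the complexes are embedded.

**Proposition 2.** *Let $(K,F)$ and $(L,G)$ each be in general position in $\mathbb R^N$, with at most $N$ vertices in every cell. If their PHTs or their ECTs agree, then $F=G\circ\pi$ for an isomorphism $\pi:K\to L$.*

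*Proof.* Each $C_\sigma$ is a simplex with vertex set $F(\sigma^0)$, and its affine hull contains no other label of $K$. So distinct cells of $K$ give distinct affine hulls, and the same holds for $L$.

In the identity $\Phi_{K,F}=\Phi_{L,G}$, cancel the terms common to both sides. Suppose that a term survives, and choose one whose simplex $C$ has the largest dimension. Let $H$ be the affine hull of $C$. Every surviving simplex with a different affine hull meets $H$ inside a proper affine subspace. Hence, on a dense subset of $H$, the identity reads $\pm\mathbf 1_{C^\circ}=0$ or $\pm\mathbf 1_{C^\circ}=\pm\mathbf 1_{(C')^\circ}$, where $C'$ comes from the other side and also spans $H$. The first is impossible. The second forces equal signs and $C=C'$, so these terms would have been canceled.

Thus both complexes give the same collection of simplices, and $\pi=G^{-1}\circ F$ matches their cells. ∎

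### 4.2 Simplicial Convolutional Persistence

**Corollary 1.** *Among simplicial complexes of dimension at most $N-1$ with generic $(A,X)$, either of the CPT and CECT determines the labeled complex $(K,AX)$ up to isomorphism.*

*Proof.* General position of the rows of $AX$ is an open condition. It is dense because invertible matrices $A$ are dense, and for these $X\mapsto AX$ is a homeomorphism. Apply Proposition 2. ∎

### 4.3 Image Convolutional Persistence

Let $U\subset\mathbb R^P$ consist of the images whose pixel values are distinct and whose patch labelings are in general position.

**Lemma 2.** *For all $P$, $B$ and $k$, the set $U$ is open and dense.*

*Proof.* Openness is clear. Order $\mathbb Z^d$ lexicographically. Given $r_0<\dots<r_j$ in $R$ with $j\le N$, choose $b_1<\dots<b_j$ in $B$, and let $\Delta_j$ be the determinant with rows

$$\big(1,\ f(b_1+k\odot r_i),\ \dots,\ f(b_j+k\odot r_i)\big),\qquad i=0,\dots,j.$$

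The variable $f(b_j+k\odot r_j)$ occurs only in the bottom right entry, so its coefficient in $\Delta_j$ is $\Delta_{j-1}$. Since $\Delta_0=1$, every $\Delta_j$ is a nonzero polynomial in the pixel values. The set $U$ contains every image at which these finitely many polynomials, and the differences $f(x)-f(y)$ for $x\ne y$, are all nonzero. ∎

**Theorem 3.** *Suppose that the windows cover and overlap. Let $f\in U$, and let $f':P\to\mathbb R$ be arbitrary. If $CPT(f)=CPT(f')$ or $CECT(f)=CECT(f')$, then $f=f'$.*

*Proof.* We first show that every patch $F(r)$ of $f$ is a patch of $f'$. If $a$ axes are active, then $r$ has at most $2a$ neighbors $s$, and overlap gives $N\ge2^a\ge2a$. By general position, the vectors $F(s)-F(r)$ are linearly independent. So the filters $g$ with

$$g\cdot F(s)>g\cdot F(r)\quad\text{for every neighbor }s\text{ of }r$$

form a nonempty open cone. Avoiding finitely many hyperplanes, choose a unit vector $g$ in this cone such that $g\cdot y\ne g\cdot F(r)$ for every $y\in F(R)\cup F'(R)$ other than $F(r)$.

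In the filtration for $f*g$, a cell entering at time $g\cdot F(r)$ must contain $r$. It cannot contain a neighbor of $r$, so it is the vertex $r$ itself. The Euler curve therefore jumps by $1$ at that time. The curve for $f'*g$ has the same jump, so some patch of $f'$ has height $g\cdot F(r)$. By the choice of $g$, that patch is $F(r)$.

Since $f$ has $|R|$ distinct patches, it follows that $F'=F\circ\pi$ for a permutation $\pi$ of $R$. Writing $\delta(r)=\pi(r)-r$, this says that

$$f'(x)=f\big(x+k\odot\delta(r)\big)\quad\text{for all }x\in W_r.$$

If $r$ and $s$ are neighbors, take $x\in W_r\cap W_s$. As $f$ has distinct values, we get $\delta(r)=\delta(s)$. Hence $\delta$ is constant on $R$. Its sum over $R$ is zero because $\pi$ is a permutation, so $\delta=0$. Thus $f'=f$ on every window, and the windows cover $P$. ∎

*Remark 2.* The theorem applies to $3\times3$ filters with unit stride, a case that the original stride hypothesis excludes for every $m\ge1$.

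We finish with what can be said about arbitrary windows.

**Proposition 4.** *Fix any $P,B,k,m$. The following hold for both the CPT and the CECT.*

*(a) For an open dense set of pairs $(f,f')$, the transforms of $f$ and $f'$ differ.*

*(b) If $N\ge2^m$, then $f,f'\in U$ have the same transform if and only if $F'=F\circ\pi$ for an automorphism $\pi$ of $K_R^m$.*

*Proof.* (a) Take the pairs whose $2|P|$ pixel values are distinct, and let $g$ be the indicator of one point of $B$. The first jump of the Euler curve of $f*g$ occurs at a value of $f$, and that of $f'*g$ occurs at a value of $f'$.

(b) Cells have at most $2^m$ vertices, so Proposition 2 gives $\pi$. Conversely, such a $\pi$ is an isomorphism between the two filtrations for every filter. ∎

*Remark 3.* The original proof selects a $k_1\times\dots\times k_d$ block inside $B$. In its setting, therefore, $N\ge\prod_ik_i\ge2^{m+1}-1\ge2^m$, and part (b) applies.

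## 5 Counterexamples

This section is not needed for the proofs above. It shows that the cases they leave out are false.

**Proposition 5.** *If the windows fail to cover or fail to overlap, then neither the CPT nor the CECT is injective on any open dense set $V\subseteq\mathbb R^P$.*

*Proof.* A pixel lying in no window can be perturbed without changing any patch, which settles the first case.

Suppose that overlap fails along an active axis $i$. Windows with different indices $r_i$ then lie in disjoint congruent slabs of $P$. Let $T$ be the permutation of $P$ that reverses the order of these slabs, moving each by a translation and fixing all other pixels. It is not the identity. The patch labeling of $f\circ T$ is $F\circ\rho$, where $\rho$ reflects $R$ along axis $i$. Since $\rho$ is an automorphism of $K_R^m$, the images $f$ and $f\circ T$ have the same transforms.

Each of the conditions $f\in V$, $f\circ T\in V$ and $f\ne f\circ T$ is open and dense, so some $f$ satisfies all three. ∎

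**Example 1.** Take $d=m=1$, $P=\{1,\dots,6\}$, $B=\{1,2,3\}$ and $k=3=2^{m+1}-1$. The images $(a,b,c,x,y,z)$ and $(x,y,z,a,b,c)$ always have the same CPT, because they label the ends of a single edge by the same two patches. The step of the original proof that fails is the last one: the embedded complex does not record which window produced which vertex.

**Example 2.** Theorem 1 does not extend to cubes that are filtered as cubes but interpolated non-affinely. Let $a,b,c,e\in\mathbb R^3$ be affinely independent. The square with cyclic labels $a,b,c,e$ can be folded along either diagonal, which gives two different surfaces with the same cubical transforms.

For multilinear interpolation, let $K$ be this square together with the segments $ac$ and $be$, each bisected. Let $L$ be the square $a,c,b,e$ together with the bisected segments $ab$ and $ce$. Bisecting these segments does not change (1). So both ECTs equal the ECT of the $1$-skeleton of the tetrahedron $abce$, plus one term that enters with the last of its four vertices. Both interpolations are injective. Inside the tetrahedron, however, their images are the distinct surfaces $\lambda_a\lambda_c=\lambda_b\lambda_e$ and $\lambda_a\lambda_b=\lambda_c\lambda_e$, in barycentric coordinates.

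## 6 Conclusion

The inverse theory of convolutional persistence can be developed directly from the cell count (1). Local minima and overlaps suffice for images, and one exchange of finite sums suffices for labeled complexes. Two questions are suggested by the proof of Theorem 3.

- The filters that expose the patches depend on the image. How many random filters are needed to reconstruct a typical image?
- The width of the cone exposing a patch measures how visible that patch is. Do these widths, together with the gaps between pixel values, give a useful stability bound for the inverse?
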